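# The Upload–Download Tradeoff of Hierarchical Gradient Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning at the edge, clients send coded gradients to a layer of helpers over links that may fail, and the helpers forward messages from which a master must recover the sum of the gradients. This paper determines the tradeoff between the loads on the two hops, which has been open since the model was introduced (Prakash et al., ISIT 2020). With $n$ helpers, many clients and up to $s\ge1$ failed links per client, the messages on the two hops can be shorter than a gradient by integer factors $a$ and $b$ if and only if $a+b+s\le n+1$. The result extends to straggling and colluding helpers. An explicit polynomial scheme attains the tradeoff, and the converse holds for arbitrary nonlinear encoders and decoders. If a fraction $\epsilon$ of each client's links may fail, about $2/(1-\epsilon)$ gradient lengths suffice both for the upload of a client and for the entire download of the master.

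## I. Introduction

Federated learning trains a model by repeatedly summing gradients computed on a large number of devices [1]. These devices have slow and unreliable connections, and the master cannot afford to receive a separate gradient from each of them. Prakash et al. [2] addressed both difficulties with a layer of helpers. Each client spreads a coded gradient over $n$ helpers, up to $s$ of these transmissions fail, and each helper compresses what it has received before contacting the master.

There are two costs, both measured in gradient lengths: the upload of a client and the total download of the master. Repetition gives an upload of $s+1$ and a download of at most $s+1$. A maximum distance separable (MDS) code reduces the upload to $n/(n-s)$, but different clients lose different coded symbols, so the helpers can no longer simply add what they receive. Several constructions lie between these extremes [3], [4]. To our knowledge, none keeps both costs bounded when $s$ is proportional to $n$, and no lower bound coupling the two costs was known.

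We show that, for $s\ge1$ and a large number of clients, the tradeoff is

$$a+b+s+r+t\le n+1. \tag{1}$$

Here $a$ and $b$ are the factors by which a message on the first and second hop is shorter than a gradient, $r$ is the number of helpers whose messages may fail to reach the master, and $t$ is the number of colluding helpers from whom the gradients must be hidden. The model of [2]–[4] is the case $r=t=0$.

In our scheme, a gradient is arranged as an $a\times b$ array. The client encodes the columns as polynomials, and the helpers turn evaluations of these into evaluations of one polynomial per row. They do so with multipliers that vanish at the helpers the client failed to reach, so the lost symbols are never needed. Clients with different failures can then be added into a single message. A Latin rectangle of evaluation points makes the two encodings compatible.

The converse is the main technical contribution. An arbitrary encoder need not respect addition, and it may protect different parts of a gradient with different amounts of redundancy. We handle the first difficulty by giving the same random vector to $p$ clients, where $p$ is the characteristic of the field. Their contributions cancel in the sum but still occupy room in the helpers' messages, and a helper that misses $p-1$ of these clients cannot tell whether the cancellation occurs. We handle the second by drawing such vectors from a family of extremal distributions, one for each level of redundancy.

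### A. Related literature

The aligned repetition and aligned MDS schemes are due to Prakash et al. [2], who showed that the minimum upload is $n/(n-s)$ and that the minimum download lies between $1$ and $s+1$. Sasidharan and Thomas [3] studied the tradeoff using pyramid codes. Krishnan, Thomas and Sasidharan [4] interpolated between the two schemes of [2] using layered MDS codes. Lu et al. [5] found the optimal rates of a secure variant in which helpers may exchange data at no cost; Appendix B compares their result with ours. Other recent work on hierarchical aggregation, such as [6], [7], attaches each client to a single relay, so the present tradeoff does not arise.

Gradient coding [8] tolerates stragglers by replicating data. Ye and Abbe [9] shortened the workers' messages using polynomials that carry several gradient coordinates and vanish at the workers lacking a data subset, and [10] treats arbitrary data assignments. Our multipliers use this technique, and the case $a=1$, $t=0$ of our scheme is essentially a gradient code of this kind. For $a>1$, a helper holds only a coded fragment of each gradient.

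Multiplying polynomials that each carry several values is standard in packed secret sharing [11] and coded matrix multiplication [12]. Cyclic arrangements of retrieved symbols, and multipliers vanishing at absent servers, appear in private information retrieval and submodel learning [13], [14].

In the converse, Claim 1 is the familiar tensorization of entropic Brascamp–Lieb and hypercontractive inequalities [15], [16]. Our extremal distributions play the role that the Harder–Narasimhan filtration plays for linear codes [17]. Bounding a download below by the desired data plus a fraction of that same download is an idea also found in [18], for MDS-coded storage. We prove all the inequalities that we use.

## II. Problem formulation and main results

There are $N$ clients, $n$ helpers and one master. In an iteration of gradient descent, client $i$ holds a gradient $g_i$, and the master needs $g_1+\dots+g_N$. As in [3]–[5], gradients are represented over a finite field, so $g_i\in\mathbb F_q^l$. We write $p$ for the characteristic of $\mathbb F_q$ and $[n]=\{1,\dots,n\}$. Logarithms and entropies are to base $q$.

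A *scheme* has two phases.

- **Upload.** Using $g_i$ and private randomness, client $i$ sends a message $x_{ij}$ from a finite alphabet $\mathcal X_{ij}$ to each helper $j$. The messages to a set $E_i\subseteq[n]$ with $|E_i|\le s$ are lost. The client does not know $E_i$ in advance.
- **Download.** As in [2]–[4], the failure pattern $\mathbf E=(E_1,\dots,E_N)$ is announced. Helper $j$ sends the master a message $y_j$ from a finite alphabet $\mathcal Y_j(\mathbf E)$, computed from $\mathbf E$ and the uploads it received. The helpers may use correlated randomness that is independent of the clients.

A scheme must meet two requirements.

1. **Recovery.** For all gradients, all failure patterns and all outcomes of the randomness, the master can compute $\sum_i g_i$ from $\mathbf E$ and the messages of any $n-r$ helpers.
2. **Privacy.** For every client $i$ and every set $T$ of $t$ helpers, the distribution of $(x_{ij})_{j\in T}$ does not depend on $g_i$.

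No map is assumed to be linear, and different clients may use different encoders. Throughout, $1\le s\le n$ and $0\le r,t\le n$.

**Definition 1.** Given $n,s,r,t$, a pair of positive integers $(a,b)$ is *achievable* if there are $q$ and $l$ such that, for every $N$, some scheme has $x_{ij}\in\mathbb F_q^{l/a}$ and $y_j\in\mathbb F_q^{l/b}$ for all $i,j$.

| Symbol | Meaning |
|---|---|
| $N$, $n$ | numbers of clients and helpers |
| $l$ | length of a gradient |
| $a$, $b$ | reduction factors on the first and second hop |
| $s$ | maximum number of failed links per client |
| $r$ | number of straggling helpers |
| $t$ | number of colluding helpers |
| $K$ | $n+1-s-r-t$ |

*Table I: Notation.*

**Theorem 1.** *A pair $(a,b)$ is achievable if and only if $a+b\le K$. In that case it is achieved by a linear scheme whenever $q\ge n+\max(a,b)$ and $ab$ divides $l$.*

Section III constructs the scheme, and Appendix A derives the converse from Theorem 2 below.

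As an example, take $n=5$, $s=2$, $r=t=0$ and $a=b=l=2$, and associate distinct field elements $\theta_1,\dots,\theta_5$ with the helpers. Client $i$ forms $P_i(z)=g_i(1)z+g_i(2)$ and sends $P_i(\theta_j)$ to helper $j$. If its failed links lie in $\{k,k'\}$, set

$$Q_i(z)=(z-\theta_k)(z-\theta_{k'})(z+\theta_k+\theta_{k'}).$$

Helper $j$ sends the single symbol $\sum_iQ_i(\theta_j)P_i(\theta_j)$, in which every lost upload has coefficient zero. The five symbols determine the quartic $\sum_iQ_iP_i$. Each $Q_i$ is monic and has no quadratic term, so the two leading coefficients of this quartic are $\sum_ig_i(1)$ and $\sum_ig_i(2)$.

**Remark 1.** The assumption $s\ge1$ matters. With $s=r=t=0$, splitting the coordinates among the helpers gives $a=b=n$. Allowing one failed link per client already forces $a+b\le n$.

Definition 1 lets $N$ grow with $l$ fixed. When all clients use the same encoder, as in [2]–[5], the number of clients needed for the converse does not depend on $l$.

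**Proposition 1.** *Let $a,b$ be positive integers with $a+b>K\ge2$. No scheme with a common encoder and reduction factors $(a,b)$ exists if $N\ge16pK^6$. If the common encoder is linear in the gradient and a uniformly random vector, none exists for $N\ge K$.*

The announcement of the failure pattern cannot be dropped from the model.

**Proposition 2.** *Suppose each $y_j$ takes at most $M$ values and depends only on the helper's randomness, on which clients reached it, and on what they sent. Then $N$ is bounded by a function of $n$ and $M$, even if the master knows $\mathbf E$.*

These propositions are proved in Appendices A and C.

### A. Achievable region with unequal message lengths

The earlier papers measure total costs and allow the length of $y_j$ to depend on $j$ and $\mathbf E$. Following [3], define the *upload cost* and the *download cost* of a scheme as

$$\frac1l\max_i\sum_{j=1}^n\log|\mathcal X_{ij}|\qquad\text{and}\qquad\frac1l\,\mathbb E\sum_{j=1}^n\log|\mathcal Y_j(\mathbf E)|,$$

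where $E_1,\dots,E_N$ are independent uniformly random $s$-subsets of $[n]$. A lower bound on this average also applies to the worst-case cost used in [4]. A *cost pair* $(C_{\rm up},C_{\rm down})$ is achievable if, for some fixed $q$ and $l$, there are schemes for arbitrarily large $N$ whose costs are at most these values.

**Theorem 2.** *If $K\le1$, no scheme exists. If $K\ge2$, every achievable cost pair satisfies*

$$\frac1{C_{\rm up}}+\frac1{C_{\rm down}}\le\frac Kn \tag{2}$$

*and $C_{\rm down}\ge n/(K-1)$.*

Section IV contains the proof.

**Corollary 1.** *Let $K\ge2$.*

1. *For positive integers with $a+b=K$, the cost pair $(n/a,n/b)$ is achievable, and neither cost can be lowered without raising the other.*
2. *The minimum achievable download cost is $n/(K-1)$.*
3. *For every achievable cost pair, some scheme from Theorem 1 has both costs at most $K/(K-1)$ times as large.*

*Proof.* The pairs in part 1 satisfy (2) with equality. For part 2, take $(a,b)=(1,K-1)$. For part 3, put

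$$a=\Big\lceil\frac{(K-1)n}{KC_{\rm up}}\Big\rceil,\qquad b=\Big\lceil\frac{(K-1)n}{KC_{\rm down}}\Big\rceil.$$

By (2), $a+b<K+1$, so Theorem 1 applies. ∎

Between the optimal points of part 1, we determine the boundary of the cost region only up to the factor in part 3.

## III. Coding scheme

### A. Proof of the achievability part of Theorem 1

Assume $a+b\le K$. Blocks of $ab$ coordinates are processed independently, so we may take $l=ab$ and write $g_i$ as an array $g_i(u,v)$ with $u\in[a]$ and $v\in[b]$.

Let $m=\max(a,b)$, and choose distinct field elements $\theta_1,\dots,\theta_n,\gamma_0,\dots,\gamma_{m-1}$. Put

$$\gamma_{uv}:=\gamma_{(u+v)\bmod m}.$$

The entries of the array $(\gamma_{uv})$ are distinct within each row and within each column.

*Clients.* For each column $v$, client $i$ independently picks a uniformly random polynomial $P_{iv}$ of degree less than $a+t$ subject to

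$$P_{iv}(\gamma_{uv})=g_i(u,v)\quad\text{for all }u\in[a]. \tag{3}$$

It sends $x_{ij}=(P_{iv}(\theta_j))_{v\in[b]}$ to helper $j$. This message has $b=l/a$ symbols.

A polynomial of degree less than $a+t$ corresponds bijectively to its values at $\gamma_{1v},\dots,\gamma_{av}$ and at any $t$ of the points $\theta_j$. The uploads to any $t$ helpers are therefore uniformly distributed for every $g_i$, which proves privacy.

*Helpers.* For $E\subseteq[n]$ with $|E|\le s$, define

$$Q^E_{uv}(z):=\prod_{k\in E}\frac{z-\theta_k}{\gamma_{uv}-\theta_k}\;\prod_{v'\ne v}\frac{z-\gamma_{uv'}}{\gamma_{uv}-\gamma_{uv'}}.$$

This polynomial has degree at most $s+b-1$, and

$$Q^E_{uv}(\theta_k)=0\ \ (k\in E),\qquad Q^E_{uv}(\gamma_{uv})=1,\qquad Q^E_{uv}(\gamma_{uv'})=0\ \ (v'\ne v). \tag{4}$$

Helper $j$ sends the $a=l/b$ symbols

$$y_j(u)=\sum_{i:\,j\notin E_i}\ \sum_{v=1}^bQ^{E_i}_{uv}(\theta_j)\,P_{iv}(\theta_j),\qquad u\in[a]. \tag{5}$$

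*Master.* For each row $u$, let

$$F_u:=\sum_{i=1}^N\sum_{v=1}^bQ^{E_i}_{uv}P_{iv}.$$

The first identity in (4) gives $y_j(u)=F_u(\theta_j)$. Moreover,

$$\deg F_u\le(s+b-1)+(a+t-1)\le n-r-1,$$

so any $n-r$ messages determine $F_u$. By (3) and the other two identities in (4),

$$F_u(\gamma_{uv})=\sum_{i=1}^NP_{iv}(\gamma_{uv})=\sum_{i=1}^Ng_i(u,v).$$

Thus the master obtains every coordinate of the sum. ∎

### B. Implementation

Given the coefficients in (5), a helper performs $l$ multiplications per client and keeps a running total of $l/b$ symbols. To process client $i$ it needs only the set $E_i$. The master's decoding map depends on neither $N$ nor $\mathbf E$.

### C. Hiding individual gradients from the master

The scheme becomes a secure aggregation protocol with no increase in message length. For each row $u$, a dealer independently draws a uniformly random polynomial $M_u$ of degree less than $n-r$ that vanishes at $\gamma_{u1},\dots,\gamma_{ub}$. It gives $M_u(\theta_j)$ to helper $j$, who adds this mask to $y_j(u)$. Decoding is unchanged.

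**Proposition 3.** *Fix $\mathbf E$ and a set $T$ of $t$ helpers. The joint distribution of $(y_1,\dots,y_n)$, the uploads addressed to $T$ and the masks held by $T$ depends on the gradients only through their sum.*

The proof is in Appendix B.

## IV. Proof of Theorem 2

We first treat $K$ helpers, a common deterministic encoder and one failed link per client. The general case will reduce to this one.

**Lemma 1.** *Let $K,h\ge2$ be integers, and let $e_j:\mathbb F_q^l\to\mathcal X_j$, $j\in[K]$, be arbitrary maps. Suppose every client has a type in $[K]$, with at least $pKh^2$ clients of each type. Suppose that $y_j\in\mathcal Y_j$ is a function of the values $e_j(g_i)$ of the clients whose type is not $j$, and that $(y_1,\dots,y_K)$ determines $\sum_ig_i$. Put*

$$A=\sum_{j=1}^K\log|\mathcal X_j|,\qquad B=\sum_{j=1}^K\log|\mathcal Y_j|.$$

*Then for every $\omega\in(0,1)$,*

$$l\le\Big(\omega^2+\frac1h\Big)A+\Big((1-\omega)^2+\frac1h\Big)B. \tag{6}$$

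Subsections A to C prove the lemma.

### A. Extremal distributions

For $c=0,1,\dots,h$, let $\rho_c=1-c/h$. For a distribution $\nu$ on $\mathbb F_q^l$ and $G\sim\nu$, define

$$\Phi_c(\nu):=H(G)-\rho_c\sum_{j=1}^KH(e_j(G)).$$

Let $\nu_c$ be a maximizer of $\Phi_c$, which exists by compactness. Write $L_c$ and $A_c$ for the values of $H(G)$ and $\sum_jH(e_j(G))$ under $\nu_c$.

The map $g\mapsto(e_1(g),\dots,e_K(g))$ is injective, because the sum can be recovered when one client holds $g$ and all others hold $0$. Hence $\Phi_0\le0$, and we may choose $\nu_0$ to be a point mass. Since $\rho_h=0$, the distribution $\nu_h$ is uniform. Thus

$$L_0=A_0=0,\qquad L_h=l,\qquad A_h\le A.$$

For $c\in[h]$, put $\alpha_c=A_c-A_{c-1}$. The inequalities $\Phi_c(\nu_c)\ge\Phi_c(\nu_{c-1})$ and $\Phi_{c-1}(\nu_{c-1})\ge\Phi_{c-1}(\nu_c)$ give

$$\rho_c\alpha_c\le L_c-L_{c-1}\le(\rho_c+1/h)\alpha_c.$$

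In particular $\alpha_c\ge0$. Also $\sum_c\alpha_c=A_h\le A$, so summing the upper bounds yields

$$l-L_c\le\sum_{k>c}\rho_k\alpha_k+\frac Ah,\qquad 0\le c\le h. \tag{7}$$

**Claim 1.** *Let $Z=(G_1,\dots,G_M)$ have independent entries with distribution $\nu_c$, and let $e_j(Z)$ denote $e_j$ applied to each entry. For every finite-valued random variable $Y$ jointly distributed with $Z$,*

$$I(Y;Z)\ge\rho_c\sum_jI(Y;e_j(Z)).$$

*Proof.* First let $M=1$. For each value of $Y$, the conditional distribution of $G_1$ has $\Phi_c$ at most $\Phi_c(\nu_c)$. Averaging over $Y$ gives

$$H(G_1|Y)-\rho_c\sum_jH(e_j(G_1)|Y)\le H(G_1)-\rho_c\sum_jH(e_j(G_1)),$$

which is the claim. For general $M$, independence and the chain rule give

$$\begin{aligned}
I(Y;Z)&=\sum_mI(Y,G_{<m};G_m)\ \ge\ \rho_c\sum_j\sum_mI(Y,G_{<m};e_j(G_m))\\
&\ge\rho_c\sum_j\sum_mI(Y,e_j(G_{<m});e_j(G_m))\ =\ \rho_c\sum_jI(Y;e_j(Z)).\qquad∎
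\end{aligned}$$

### B. A random assignment of gradients

Form $h$ *layers*, each with $K(h-1)+1$ *slots*. A slot consists of one *leader*, of type $1$, and $p-1$ *followers* of each of the $K$ types. Different slots use different clients. There are at most $Kh^2$ slots, and each uses at most $p$ clients of any type, so there are enough clients. All unused clients hold $0$.

Independently in each layer, label the slots uniformly at random subject to the following condition: one slot has label $0$, and $h-1$ slots have label $j$ for each $j\in[K]$. Let $\kappa$ denote the entire labeling. Independently of $\kappa$ and of each other, give the slots random *values*, with distribution $\nu_c$ in layer $c$.

In a slot with value $G$, the leader holds $G$. If the label is $j\ne0$, the $p-1$ followers of type $j$ also hold $G$. All other followers hold $0$.

A slot with a nonzero label contributes $pG=0$ to the sum. Let $G_c^*$ be the value of the slot labeled $0$ in layer $c$, and let $Z_c$ list the other values of that layer in slot order. Then

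$$\sum_ig_i=G_1^*+\dots+G_h^*. \tag{8}$$

The variables $\kappa,G_1^*,\dots,G_h^*,Z_1,\dots,Z_h$ are mutually independent and determine all the gradients. The variable $G^*_c$ and the entries of $Z_c$ are independent samples from $\nu_c$.

Let $Y=(Y_1,\dots,Y_K)$ be the resulting messages, and define

$$W_c:=(\kappa,G_1^*,\dots,G_h^*,Z_{c+1},\dots,Z_h),\qquad0\le c\le h.$$

For $c\in[h]$, let $W_c'$ be $W_c$ with $G_c^*$ omitted, and put

$$\beta_c:=\sum_jI(Y_j;Z_c\mid W_c)\ge0.$$

Since $W_{c-1}$ consists of $W_c$ and $Z_c$, and $W_0$ determines $Y$, telescoping gives

$$\sum_jH(Y_j|W_c)=\sum_{k\le c}\beta_k,\qquad H(Y|W_c)=\sum_{k\le c}I(Y;Z_k\mid W_k). \tag{9}$$

In particular, $\sum_{k=1}^h\beta_k\le B$.

The next claim measures how much joint entropy is taken up by values that cancel in the sum.

**Claim 2.** *For $c\in[h]$, we have $I(Y;Z_c\mid W_c)\ge\rho_c\beta_c$.*

*Proof.* As $Z_c$ is independent of $W_c$, we may apply Claim 1 for each value of $W_c$. This gives

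$$I(Y;Z_c\mid W_c)\ge\rho_c\sum_jI(Y;e_j(Z_c)\mid W_c)\ge\rho_c\sum_jI(Y_j;e_j(Z_c)\mid W_c).$$

Each client holds either $0$ or the value of its slot, and $\kappa$ determines which. Therefore $Y_j$ is a function of $W_c$, $e_j(Z_c)$ and $(Z_1,\dots,Z_{c-1})$. The last of these is independent of $(W_c,Z_c)$. It follows that $I(Y_j;Z_c\mid e_j(Z_c),W_c)=0$, and hence

$$I(Y_j;e_j(Z_c)\mid W_c)=I(Y_j;Z_c\mid W_c).\qquad∎$$

On the other hand, no single message says much about a value that does not cancel.

**Claim 3.** *For $c\in[h]$ and $j\in[K]$, we have $I(Y_j;G_c^*\mid W_c')\le\frac1h\log|\mathcal Y_j|$.*

*Proof.* Obtain $\kappa'$ from $\kappa$ by changing the label $0$ in layer $c$ to $j$. Under $\kappa'$, exactly $h$ slots of layer $c$ have label $j$. Let $V_1,\dots,V_h$ be their values in slot order, and let $\sigma\in[h]$ index the slot that was relabeled. Then $G_c^*=V_\sigma$, and $\kappa$ is equivalent to the pair $(\kappa',\sigma)$. The index $\sigma$ is uniform on $[h]$ and independent of the pair formed by $\kappa'$ and the array of all slot values.

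Let $D$ be $W_c'$ with $\kappa$ replaced by $\kappa'$, so that $W_c'$ is equivalent to $(D,\sigma)$. The relabeling affects only clients of type $j$, on which $Y_j$ does not depend. Hence $Y_j$ is a function of $\kappa'$ and the array of slot values. The same is true of $D$ and of $V_1,\dots,V_h$. Consequently, $\sigma$ is independent of $(Y_j,D,V_1,\dots,V_h)$.

Since $D$ contains no value from layer $c$, the variables $V_1,\dots,V_h$ are independent given $D$. We conclude that

$$I(Y_j;G_c^*\mid D,\sigma)=\frac1h\sum_{m=1}^hI(Y_j;V_m\mid D)\le\frac1hI(Y_j;V_1,\dots,V_h\mid D)\le\frac1h\log|\mathcal Y_j|.\qquad∎$$

### C. Proof of Lemma 1

Fix $c\in[h]$. By (8), the pair $(Y,W_c')$ determines $G_c^*$. Also $G_c^*$ is independent of $W_c'$ and has entropy $L_c$. Using (9) and Claim 2,

$$H(Y|W_c')=L_c+H(Y|W_c)\ge L_c+\sum_{k\le c}\rho_k\beta_k.$$

Using (9) and Claim 3,

$$H(Y|W_c')\le\sum_j\Big(H(Y_j|W_c)+I(Y_j;G_c^*\mid W_c')\Big)\le\sum_{k\le c}\beta_k+\frac Bh.$$

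Therefore $L_c\le\sum_{k\le c}(1-\rho_k)\beta_k+B/h$. This also holds for $c=0$. Adding (7), we obtain

$$l\le\sum_{k>c}\rho_k\alpha_k+\sum_{k\le c}(1-\rho_k)\beta_k+\frac{A+B}h,\qquad0\le c\le h. \tag{10}$$

It remains to average (10) over $c$. For $k\in[h]$, put

$$\pi_k:=\min\Big\{1,\frac{(1-\omega)^2}{1-\rho_k}\Big\}.$$

This sequence is nonincreasing, so there is a random $c\in\{0,\dots,h\}$ with $\Pr(c\ge k)=\pi_k$ for all $k\in[h]$. In the expectation of (10), the coefficient of $\beta_k$ is $\pi_k(1-\rho_k)\le(1-\omega)^2$.

The coefficient of $\alpha_k$ is $(1-\pi_k)\rho_k$, and this is at most $\omega^2$. That is immediate if $\pi_k=1$ or $\rho_k=0$. Otherwise it follows from the Cauchy–Schwarz inequality

$$\frac{\omega^2}{\rho_k}+\frac{(1-\omega)^2}{1-\rho_k}\ge1.$$

The $\alpha_k$ and $\beta_k$ are nonnegative, with sums at most $A$ and $B$ respectively. This proves (6). ∎

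### D. Reduction to Lemma 1

Recovery holds for every outcome of the helpers' randomness, so we fix one outcome. Let $\mathcal C_i(g)$ be the set of upload tuples that client $i$ produces with positive probability on input $g$. By privacy, the projection of $\mathcal C_i(g)$ onto any $t$ coordinates does not depend on $g$.

Suppose first that $K\le1$. Cover $[n]$ by sets $E,R,T$ of sizes $s,r,t$. Give every client the failure set $E$, and let the helpers in $R$ straggle. A client can produce the same uploads to $T$ from two different gradients, and then the master sees the same messages in both cases. So no scheme exists.

Now let $K\ge2$, and consider schemes for arbitrarily large $N$ with costs at most $(C_{\rm up},C_{\rm down})$. Identify each upload alphabet with an initial segment of the positive integers. Since $\prod_j|\mathcal X_{ij}|\le q^{lC_{\rm up}}$, the number of possibilities for a client's alphabets and its map $\mathcal C_i$ is bounded independently of $N$. Hence there is a set $\mathcal I$ of clients with the same alphabets $\mathcal X_1,\dots,\mathcal X_n$ and the same map $\mathcal C$, such that $|\mathcal I|\to\infty$ as $N\to\infty$.

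Fix $h\ge2$. Call a pattern *rich* if every $s$-subset of $[n]$ is the failure set of at least $pKh^2$ clients in $\mathcal I$. The random pattern in the definition of the download cost is rich with probability tending to $1$.

Fix a rich pattern $\mathbf E$ and a set $J$ of $K$ helpers. Partition the other helpers into sets $S,R,T$ of sizes $s-1,r,t$. By privacy, we can choose for every $g$ a tuple

$$(e_1(g),\dots,e_n(g))\in\mathcal C(g)$$

whose coordinates in $T$ do not depend on $g$.

For $k\in J$, say that a client in $\mathcal I$ has type $k$ if its failure set is $S\cup\{k\}$. Let these clients upload according to $e_1,\dots,e_n$. Give every other client the gradient $0$ and a fixed tuple from $\mathcal C_i(0)$.

The messages of the helpers in $S\cup T$ are now constant. The master can decode without $R$, so $(y_j)_{j\in J}$ determines the sum. Lemma 1 applies and gives

$$l\le\Big(\omega^2+\frac1h\Big)\sum_{j\in J}\log|\mathcal X_j|+\Big((1-\omega)^2+\frac1h\Big)\sum_{j\in J}\log|\mathcal Y_j(\mathbf E)|.$$

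A uniformly random $J$ contains each helper with probability $K/n$. Averaging over $J$, and then over $\mathbf E$, yields

$$\Pr(\mathbf E\text{ is rich})\le\frac Kn\Big[\Big(\omega^2+\frac1h\Big)C_{\rm up}+\Big((1-\omega)^2+\frac1h\Big)C_{\rm down}\Big].$$

Let $N\to\infty$ and then $h\to\infty$. Both costs are positive, since the sum is not constant. Taking $\omega=C_{\rm down}/(C_{\rm up}+C_{\rm down})$ gives

$$1\le\frac Kn\cdot\frac{C_{\rm up}C_{\rm down}}{C_{\rm up}+C_{\rm down}},$$

which is (2).

For the last assertion, keep a rich $\mathbf E$ and vary only the gradient of one client of type $k\in J$. Then $y_k$ is constant as well, so $\sum_{j\in J\setminus\{k\}}\log|\mathcal Y_j(\mathbf E)|\ge l$. Averaging over $J$, $k$ and $\mathbf E$, and letting $N\to\infty$, gives $(K-1)C_{\rm down}/n\ge1$. ∎

## V. Analysis of the total communication time

Suppose that the links of a hop operate in parallel, and that sending $l$ symbols over one link takes time $\tau_1>0$ on the first hop and $\tau_2>0$ on the second. If the hops run one after the other, our scheme takes time $\tau_1/a+\tau_2/b$. The longest message on a hop is at least as long as the average one, so a scheme with costs $(C_{\rm up},C_{\rm down})$ takes expected time at least $(\tau_1C_{\rm up}+\tau_2C_{\rm down})/n$.

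**Proposition 4.** *Let $K\ge2$. Every achievable cost pair satisfies*

$$\frac{\tau_1C_{\rm up}+\tau_2C_{\rm down}}n\ge\frac{(\sqrt{\tau_1}+\sqrt{\tau_2})^2}K.$$

*With $w=\sqrt{\tau_1}/(\sqrt{\tau_1}+\sqrt{\tau_2})$, the choice $a=\lceil(K-1)w\rceil$, $b=\lceil(K-1)(1-w)\rceil$ is achievable and takes time at most $(\sqrt{\tau_1}+\sqrt{\tau_2})^2/(K-1)$.*

*Proof.* The lower bound follows from (2) and the Cauchy–Schwarz inequality. The stated integers satisfy $a+b<K+1$, so they are achievable. Dropping the ceilings in $\tau_1/a+\tau_2/b$ gives the upper bound. ∎

The budget $K$ should therefore be divided in proportion to the square roots of the link delays. For equal delays, $r=t=0$ and $s=\epsilon n$, both costs tend to $2/(1-\epsilon)$ as $n$ grows.

### A. Numerical comparison

Table II uses the parameters $N=2048$, $n=16$, $s=5$ of the example in [3], for which $K=12$. The first two rows are the values reported there, before that paper's further refinements of the aggregation rule. The costs of our scheme do not depend on $N$.

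| Scheme | Upload cost | Download cost |
|---|---|---|
| Aligned MDS [2] | 1.45 | 2044.5 |
| Pyramid [3] | 2 | 1925.5 |
| Repetition [2] | 6 | at most 6 |
| This paper, $(a,b)=(11,1)$ | 1.45 | 16 |
| This paper, $(a,b)=(8,4)$ | 2 | 4 |
| This paper, $(a,b)=(6,6)$ | 2.67 | 2.67 |
| This paper, $(a,b)=(3,9)$ | 5.33 | 1.78 |

*Table II: Costs in gradient lengths.*

## Appendix A: Converse proof of Theorem 1 and proof of Proposition 1

If $(a,b)$ is achievable, so is the cost pair $(n/a,n/b)$. Theorem 2 then gives $a+b\le K$, which completes the proof of Theorem 1.

For Proposition 1, fix one partition $J,S,R,T$ and maps $e_j$ as in Section IV-D, and let $h=4K^2$. Since $N\ge16pK^6=K\cdot pKh^2$, some pattern gives each failure set $S\cup\{k\}$, $k\in J$, to at least $pKh^2$ clients. Apply Lemma 1 with $A=Kl/a$, $B=Kl/b$ and $\omega=a/(a+b)$. After division by $l$,

$$1\le\frac K{a+b}+\frac{K}{h}\Big(\frac1a+\frac1b\Big)\le\frac K{K+1}+\frac1{2K}<1,$$

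a contradiction.

If the common encoder is linear, then $\mathcal C(g)+\mathcal C(g')\subseteq\mathcal C(g+g')$. Give $K$ actual clients the failure sets $S\cup\{k\}$, $k\in J$, and let any others hold $0$ with fixed uploads. Introduce $pKh^2$ virtual clients of each type, all encoding with $e_1,\dots,e_n$. For each $k$, the sum of the upload tuples of the virtual clients of type $k$ is a valid upload for the sum of their gradients. Use it as the upload of the corresponding actual client.

A helper $j\in J$ can compute its inputs from the values $e_j(g_i)$ of the virtual clients whose type is not $j$. The inputs of the helpers in $S\cup T$ are constant. The virtual clients thus satisfy the hypotheses of Lemma 1, and the same contradiction follows. ∎

## Appendix B: Differences from the results in [5] and proof of Proposition 3

In our notation, Lu et al. [5] take $r=s$ and $1\le t<n-s$, and they attain $a=b=n-s-t$. In their scheme the helpers exchange masked symbols in order to rebuild every lost upload. This exchange grows with the number of clients and is not counted in the rates.

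Theorem 1 shows that these rates are impossible for large $N$ without communication among the helpers. Substituting them into (1) gives $n\le t+1$, whereas $n\ge s+t+1\ge t+2$. Proposition 3 shows that every pair allowed by (1) remains achievable when the master, together with $t$ helpers, must learn nothing beyond the sum.

*Proof of Proposition 3.* Fix the gradients and condition on all the polynomials $P_{iv}$. The polynomials $F_u+M_u$ are then independent. Each is uniform among the polynomials of degree less than $n-r$ that take the value $\sum_ig_i(u,v)$ at $\gamma_{uv}$ for all $v$.

Hence $(y_1,\dots,y_n)$ is independent of the uploads, and its distribution depends only on the sum. The uploads addressed to $T$ are uniform, by Section III-A. Finally, the mask of a helper $j\in T$ equals $y_j(u)-F_u(\theta_j)$, which is a function of $y_j$ and the uploads to that helper. ∎

## Appendix C: Proof of Proposition 2

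Fix all randomness and a nonzero vector $g$. To each set of $n$ clients $i_1<\dots<i_n$, associate the following scenario. These clients hold $g$ and all others hold $0$. For each $k$, client $i_k$ loses its link to helper $k$, and no other link fails. Color the set by the resulting message vector $(y_1,\dots,y_n)$. There are at most $M^n$ colors.

By Ramsey's theorem [19], if $N$ exceeds a bound depending only on $n$ and $M$, there are clients $c_1<\dots<c_{2n-1}$ all of whose $n$-subsets have the same color $y$. We compare two scenarios.

The first is the scenario of $\{c_1,c_3,\dots,c_{2n-1}\}$. It has message vector $y$ and sum $ng$.

The second has the same failure pattern, but the clients holding $g$ are $c_2,c_4,\dots,c_{2n-2}$, so its sum is $(n-1)g$. Here helper $j$ misses $c_{2j-1}$, receives uploads of $g$ from $c_2,c_4,\dots,c_{2n-2}$, and receives uploads of $0$ from all other clients. This is exactly its view in the scenario of

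$$\{c_2,c_4,\dots,c_{2n-2}\}\cup\{c_{2j-1}\},$$

because $c_{2j-1}$ is the $j$th smallest element of that set. It therefore sends $y_j$.

The two scenarios have the same failure pattern and the same messages, but their sums differ by $g$. This contradicts recovery. ∎
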